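# Decentralized Optimization with Independent Sampling: A Sharp Fourth-Moment Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the BlockProx method of Lin, Kuang, Alacaoglu, and Friedlander, every node draws its own regularizer and keeps one block of the resulting proximal map. In mean square, such a step behaves exactly as if all nodes had drawn the same regularizer. This paper asks which higher moments survive independent sampling, and shows that the threshold is four. For arbitrary closed convex regularizers on any network, the step is nonexpansive in $L^4$. For every $p>4$, there is a strongly convex problem on two nodes for which the fourth moment of the error tends to zero while the $p$th moment grows exponentially. Under strong convexity, and with no Lipschitz assumption on the regularizers, the squared error after $k$ iterations is $O(\delta^{-1/2}/k)$ with probability $1-\delta$. No deterministic stepsize schedule improves the exponent $1/2$. Damping the local update replaces $\delta^{-1/2}$ by $\log(1/\delta)$ without adding messages. The same technique shows that random single-block updates of a $\theta$-averaged operator are nonexpansive in $L^{2/\theta}$, and this exponent is also sharp.

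**Keywords:** decentralized optimization, proximal methods, independent sampling, heavy tails, high-probability bounds

## 1 Introduction

We study what a network gives up when its nodes make their random choices separately. Agreeing on which nodes interact next takes a coordinator, a handshake, or a shared seed. Lin et al. (2025) showed that a proximal method can dispense with such agreement. Their guarantees hold in expectation, but a network that runs the method once also needs to know how likely a bad run is.

The problem is
$$
\min_{x\in\mathbb R^{nd}}\ F(x)+\sum_{j=1}^m G_j(x),\qquad F(x)=\sum_{i=1}^n f_i(x_i). \tag{1.1}
$$
Node $i$ owns the block $x_i\in\mathbb R^d$ and the smooth convex loss $f_i$. Each $G_j$ is proper, closed, and convex, and involves only the blocks in a support set $S_j$. We allow the value $+\infty$, so $G_j$ can be a hard constraint, such as a calibration relation $x_1=2x_2$ between two sensors.

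### 1.1 Independent and Shared Sampling

Given stepsizes $\alpha_k>0$ and a damping factor $\lambda\in(0,1]$, consider
$$
\begin{aligned}
z^{(k)}&=x^{(k)}-\alpha_k\nabla F(x^{(k)}),\\
x_i^{(k+1)}&=(1-\lambda)z_i^{(k)}+\lambda\bigl[\operatorname{prox}_{\beta_kG_{j_i}}(z^{(k)})\bigr]_i,\qquad \beta_k=m\alpha_k/\lambda .
\end{aligned} \tag{1.2}
$$
The indices $j_1,\dots,j_n$ are uniform on $\{1,\dots,m\}$ and are drawn afresh at every iteration.

Under *independent sampling*, these indices are mutually independent. The case $\lambda=1$ is then BlockProx, called RandomEdge when the supports are the edges of a graph. Under *shared sampling*, $j_1=\dots=j_n$, and $\lambda=1$ gives a randomized incremental proximal method (Bertsekas, 2011).

### 1.2 The Second-Moment Barrier

A shared step applies a proximal map, so it is nonexpansive for every outcome. An independent step need not be. The projection of $(1,1)$ onto the line $x_1=2x_2$ is $(6/5,3/5)$. If only the first sensor draws this constraint, the new point $(6/5,1)$ is farther from the feasible point $0$.

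The analysis of Lin et al. (2025, Proposition 5.2) rests on the fact that these expansions cancel in mean square. For $\lambda=1$, conditionally on $x^{(k)}$,
$$
\mathbb E\|x^{(k+1)}-y\|^2=\frac1m\sum_{j=1}^m\|\operatorname{prox}_{\beta_kG_j}(z^{(k)})-y\|^2 .
$$

This identity uses only the marginal laws of the indices, and the marginals control no higher moment. To see this, take a star with leaves $1,\dots,m$ and equality constraints on its edges. Put the value $1$ at the center and $0$ at the leaves, and let $j_i=i+J \pmod m$ for one uniform $J$. With probability $1/m$, every leaf draws its own edge. The $p$th moment of the norm after the proximal step is therefore at least $2^{-p}m^{p/2-1}$, which is unbounded in $m$ for $p>2$.

Arbitrary dependence thus protects two moments, and shared sampling protects all of them. *How many does independent sampling protect?*

### 1.3 Contributions and Roadmap

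*Fourth-moment law* (Section 2). The independently sampled proximal step is nonexpansive in $L^4$ for all regularizers, networks, and stepsizes (Theorem 2.3).

*Single-block updates* (Section 3). Updating one random block of a $\theta$-averaged operator is nonexpansive in $L^{2/\theta}$, and in general in no higher moment (Theorem 3.1).

*High-probability rates* (Section 4). BlockProx attains confidence $1-\delta$ at the cost of a factor $\delta^{-1/2}$ in squared error. Damping lowers this factor to $\log(1/\delta)$ (Theorem 4.4). The bounds involve subgradients only at the solution.

*Sharpness* (Section 5). Any given moment above the fourth can explode, even with vanishing stepsizes (Theorem 5.3). The exponent in $\delta^{-1/2}$ is optimal over all deterministic stepsize schedules (Theorem 5.4).

**Table 1.** Leading term of the bound on $\|x^{(k)}-x^*\|^2$ at confidence $1-\delta$, for $L$-smooth and $\mu$-strongly convex $F$. The constant $\sigma$ is defined in Assumption 4.1. For $c$-Lipschitz regularizers, one may take $\sigma=mc$.

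| Method | Regularizers | Bound |
|---|---|---|
| BlockProx (Lin et al., with Markov's inequality) | $c$-Lipschitz | $O\bigl(L^2m^2c^2/(\mu^4k\delta)\bigr)$ |
| BlockProx (Theorem 4.4) | closed convex | $O\bigl(\sigma^2/(\mu^2k\sqrt\delta)\bigr)$ |
| BlockProx, any schedule (Theorem 5.4, $L=\mu=\sigma=1$) | worst case | at least $\delta^{-1/2+o(1)}/k$ |
| Damped BlockProx (Theorem 4.4) | closed convex | $O\bigl(\sigma^2\log(1/\delta)/(\mu^2k)\bigr)$ |
| Shared sampling (Theorem 4.4) | closed convex | $O\bigl(\sigma^2\log(1/\delta)/(\mu^2k)\bigr)$ |

### 1.4 Related Work

Vaidyan et al. (2026) extend the analysis of BlockProx to the last iterate for smooth convex losses. Their bounds also hold in expectation and require Lipschitz regularizers. For shared sampling, mean-square bounds in terms of subgradients at the solution are known (Patrascu and Irofti, 2021), and we borrow that way of measuring noise.

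Combettes and Pesquet (2015, 2019) analyze random block-coordinate fixed-point iterations through the squared distance to a solution. Iutzeler et al. (2013) use the same mechanism for asynchronous ADMM. For uniform single-block sampling, Theorem 3.1 raises the exponent in this argument from $2$ to its largest possible value. Concentration bounds for Kaczmarz-type methods appear in Anderson et al. (2025).

Razaviyayn et al. (2018) sample both an equation and a variable of a linear system and prove mean-square convergence. The constraints in our two-node instance form the linear system of their Example 1, which they use to show that other update rules diverge.

That random linear recursions produce power laws goes back to Kesten (1973). The effect has been studied for stochastic gradient descent (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021), for its decentralized version (Gürbüzbalaban et al., 2022), and for linear stochastic approximation (Durmus et al., 2021). There the tail index depends on the stepsize. In the setting of Durmus et al., every fixed moment is bounded once the stepsize is small enough. Our threshold is a universal constant, occurs with exact gradients, and persists as the stepsize vanishes. We know of no earlier result that identifies it.

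## 2 The Fourth-Moment Law

We compare the changes in the $n$ squared block norms with just two numbers, and then use independence to sum these changes.

An operator $T$ is *$\theta$-averaged*, with $\theta\in(0,1]$, if for all $x,y$ the vectors $h=x-y$ and $w=Tx-Ty$ satisfy
$$
\|w\|^2+\tfrac{1-\theta}{\theta}\|w-h\|^2\le\|h\|^2. \tag{2.1}
$$
The case $\theta=1/2$, called firm nonexpansiveness, is equivalent to $\langle w,h\rangle\ge\|w\|^2$. The operator $(1-\lambda)I+\lambda\operatorname{prox}_{\beta G_j}$ is $(\lambda/2)$-averaged (Bauschke and Combettes, 2017).

### 2.1 Supporting Lemmas

For $w,h\in\mathbb R^{nd}$, define
$$
D(w,h)=\bigl(\|w_i\|^2-\|h_i\|^2\bigr)_{i=1}^n,\qquad
a=\tfrac12(\|w\|^2-\|h\|^2),\qquad
b=\tfrac12\|w-h\|\,\|w+h\|.
$$

**Lemma 2.1 (Two-Point Comparison).** *The vector $D=D(w,h)$ satisfies $\|D\|_1\le2b$. For every convex $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$,*
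$$
\sum_{i=1}^n\varphi(D_i)\le\varphi(a+b)+\varphi(a-b). \tag{2.2}
$$
*If $\langle w,h\rangle\ge\|w\|^2$, then*
$$
\|D(w,h)\|^2\le\|h\|^4-\|w\|^4. \tag{2.3}
$$

*Proof.* Since $D_i=\langle w_i-h_i,w_i+h_i\rangle$, Cauchy–Schwarz gives $b':=\frac12\|D\|_1\le b$. The positive entries of $D$ sum to $a+b'$, and the negative entries sum to $a-b'$. A convex function vanishing at zero is superadditive on each half-line, so
$$
\sum_i\varphi(D_i)\le\varphi(a+b')+\varphi(a-b').
$$
The right side is even and convex in $b'$, hence nondecreasing for $b'\ge0$. This proves (2.2).

Taking $\varphi$ to be the square gives
$$
\|D\|^2\le2a^2+2b^2=\|w\|^4+\|h\|^4-2\langle w,h\rangle^2,
$$
which implies (2.3). ∎

Write $\mathbb E_j$ for the average over $j\in\{1,\dots,m\}$.

**Lemma 2.2 (Moments under Independent Sampling).** *Fix $h,w^1,\dots,w^m\in\mathbb R^{nd}$, and let $a_j,b_j$ be the numbers $a,b$ for the pair $(w^j,h)$. Under independent sampling, $Y=\sum_i\|w_i^{j_i}\|^2$ satisfies, for all $\kappa,t\ge0$,*
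$$
\mathbb E(Y+\kappa)^2\le\mathbb E_j\bigl[(\|w^j\|^2+\kappa)^2+\|D(w^j,h)\|^2\bigr], \tag{2.4}
$$
$$
\log\mathbb E\,e^{t(Y-\|h\|^2)}\le2\,\mathbb E_j\bigl[e^{ta_j+t^2b_j^2/2}-1\bigr]. \tag{2.5}
$$

*Proof.* The variable $Y-\|h\|^2$ is the sum of the independent variables $D_i(w^{j_i},h)$. Hence $\mathbb EY=\mathbb E_j\|w^j\|^2$ and $\operatorname{Var}Y\le\mathbb E_j\|D(w^j,h)\|^2$. Jensen's inequality, applied to $(\mathbb EY+\kappa)^2$, gives (2.4).

By independence and $\log u\le u-1$, the left side of (2.5) is at most $\mathbb E_j\sum_i(e^{tD_i(w^j,h)}-1)$. By (2.2), this is at most $2\,\mathbb E_j[e^{ta_j}\cosh(tb_j)-1]$. Finally, $\cosh u\le e^{u^2/2}$. ∎

### 2.2 Main Result

Given operators $T_1,\dots,T_m$, let $\mathcal T$ be the random operator with blocks $[\mathcal Tx]_i=[T_{j_i}x]_i$ under independent sampling.

**Theorem 2.3 (Fourth-Moment Law).** *If every $T_j$ is firmly nonexpansive, then for all $x,y$,*
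$$
\mathbb E\|\mathcal Tx-\mathcal Ty\|^4\le\|x-y\|^4 .
$$

*Proof.* Put $h=x-y$ and $w^j=T_jx-T_jy$, so that $Y=\|\mathcal Tx-\mathcal Ty\|^2$. By (2.4) with $\kappa=0$, followed by (2.3),
$$
\mathbb EY^2\le\mathbb E_j\bigl[\|w^j\|^4+\|D(w^j,h)\|^2\bigr]\le\|h\|^4. \qquad ∎
$$

Thus the decrease achieved by the full proximal maps pays for the variance created by mixing their blocks. The proof needs only pairwise independence.

**Corollary 2.4 (Invariant Law).** *Let $F$ be $L$-smooth and $\mu$-strongly convex. With a constant stepsize $\alpha\le1/L$, BlockProx has a unique invariant law, and this law has a finite fourth moment.*

*Proof.* The gradient step is $(1-\alpha\mu)$-Lipschitz. Couple two runs through the same indices. By Theorem 2.3, one iteration contracts the Wasserstein-4 distance by the factor $1-\alpha\mu$. Banach's theorem gives an invariant law with finite fourth moment. The chain converges to it from every starting point, so there is no other invariant law. ∎

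### 2.3 Damped Updates

**Proposition 2.5 (Moments under Damping).** *If every $T_j$ is $\theta$-averaged with $\theta<1$, then $\mathbb E\|\mathcal Tx-\mathcal Ty\|^p\le\|x-y\|^p$ for $p=2/\theta-2$.*

*Proof.* Define $h,w^j,Y$ as in the proof of Theorem 2.3, rescale them so that $\|h\|=1$, and let $q=(1-\theta)/\theta$. By (2.1), $b_j\le\|w^j-h\|$ and $q\|w^j-h\|^2\le-2a_j$. Hence $qa_j+q^2b_j^2/2\le0$, and (2.5) gives $\mathbb EY^q\le\mathbb Ee^{q(Y-1)}\le1$. ∎

The damped step in (1.2) is therefore nonexpansive in moments up to order $4/\lambda-2$. Section 5 shows that moments above $4/\lambda$ can explode.

## 3 Extension: Single-Block Updates

When nodes update one at a time, we can determine the exact exponent for every damping factor. Let $T^{[i]}x$ be the vector obtained from $x$ by replacing block $i$ with $[Tx]_i$.

**Theorem 3.1 (Sharp Single-Block Law).** *If $T$ is $\theta$-averaged and $p=2/\theta$, then for all $x,y$,*
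$$
\frac1n\sum_{i=1}^n\|T^{[i]}x-T^{[i]}y\|^p\le\|x-y\|^p .
$$
*For every $p>2/\theta$, this fails for some $\theta$-averaged operator on $\mathbb R^2$.*

*Proof.* We use the two-point inequality of Bonami (1970): for $p\ge2$ and real $A,B$,
$$
|A+B|^p+|A-B|^p\le2\bigl(A^2+(p-1)B^2\bigr)^{p/2}.
$$
Let $h=x-y$ and $w=Tx-Ty$, rescaled so that $\|h\|=1$. Put $A=\|w+h\|/2$ and $B=\|w-h\|/2$. Then $1+a\pm b=(A\pm B)^2$, and the squared distance after updating block $i$ is $1+D_i$. Applying (2.2) with $\varphi(u)=|1+u|^{p/2}-1$ gives
$$
\sum_i\bigl((1+D_i)^{p/2}-1\bigr)\le|A+B|^p+|A-B|^p-2\le2\bigl(A^2+(p-1)B^2\bigr)^{p/2}-2 .
$$
Since $(p-2)/2=(1-\theta)/\theta$, inequality (2.1) yields
$$
A^2+(p-1)B^2=\tfrac12\bigl(1+\|w\|^2+\tfrac{p-2}2\|w-h\|^2\bigr)\le1 .
$$
This proves the first claim.

For sharpness, let $T=(1-\theta)I+\theta R_\phi$, where $R_\phi$ is rotation by $\phi$, and take $h=(1,1)/\sqrt2$. The two entries of $D$ are $\pm\theta\phi-\theta(1-\theta)\phi^2/2+O(\phi^3)$. The average of $(1+D_i)^{p/2}$ is then
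$$
1+\tfrac18\,p\theta(p\theta-2)\phi^2+O(\phi^3).
$$
If $p\theta>2$, this exceeds $1$ for small $\phi\neq0$. ∎

**Remark 3.2.** Let $x^*$ be a fixed point of $T$, and update a uniformly random block at each iteration. Then $\|x^{(k)}-x^*\|^{2/\theta}$ is a nonnegative supermartingale, so
$$
\Pr\Bigl[\sup_k\|x^{(k)}-x^*\|> t\|x^{(0)}-x^*\|\Bigr]\le t^{-2/\theta}.
$$
The second-moment argument gives $t^{-2}$. For block-coordinate Douglas–Rachford iterations, which underlie asynchronous ADMM, the bound improves to $t^{-4}$.

## 4 Convergence Theory

The individual proximal maps need not fix the solution of (1.1), so the iteration also carries additive noise. We show that this noise can be absorbed without lowering the exponent four.

### 4.1 Assumptions and Preliminaries

**Assumption 4.1.** The function $F$ is $L$-smooth and $\mu$-strongly convex. There are $x^*$, subgradients $g_j^*\in\partial G_j(x^*)$, and $\sigma>0$ such that
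$$
\nabla F(x^*)+\sum_jg_j^*=0\qquad\text{and}\qquad m\|g_j^*\|\le\sigma\quad\text{for all }j.
$$

We treat three protocols together, each with its own moment parameter $q$:

- **(I)** independent sampling, $\lambda=1$, and $q=2$;
- **(II)** independent sampling, $\lambda=1/(4q)$, and any $q\ge2$;
- **(III)** shared sampling, $\lambda=1$, and any $q\ge2$.

Consider one iteration from $x$ to $x^+$ with stepsize $\alpha\le1/L$. Let $z=x-\alpha\nabla F(x)$, $\beta=m\alpha/\lambda$, and $T_j=(1-\lambda)I+\lambda\operatorname{prox}_{\beta G_j}$. Define
$$
\omega=\alpha\sigma,\qquad \gamma_j=m\alpha g_j^*,\qquad \xi_j=\gamma_j+\alpha\nabla F(x^*),
$$
$$
h=z-x^*+\alpha\nabla F(x^*),\qquad u^j=h-\xi_j=z-x^*-\gamma_j,\qquad w^j=T_jz-x^* .
$$
We have $\|\gamma_j\|\le\omega$ and $\xi_j=\gamma_j-\mathbb E_j\gamma_j$. Together with the contraction of the gradient step, this gives
$$
\|h\|\le(1-\alpha\mu)\|x-x^*\|,\qquad \mathbb E_j\xi_j=0,\qquad \mathbb E_j\|\xi_j\|^2\le\omega^2,\qquad \|\xi_j\|\le2\omega. \tag{4.1}
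$$

### 4.2 Core Technical Lemmas

**Lemma 4.2 (Descent for One Component).** *With $\Delta_j=u^j-w^j$,*
$$
\|w^j\|^2\le\|u^j\|^2-\lambda^{-1}\|\Delta_j\|^2+(\lambda^{-1}-1)\omega^2 .
$$

*Proof.* Let $r=z-T_jz=\Delta_j+\gamma_j$. The optimality condition of the proximal map is $r/(m\alpha)\in\partial G_j(z-r/\lambda)$. Monotonicity of $\partial G_j$ gives $\langle\Delta_j,z-x^*-r/\lambda\rangle\ge0$, that is,
$$
\langle\Delta_j,u^j\rangle\ge\lambda^{-1}\|\Delta_j\|^2+(\lambda^{-1}-1)\langle\Delta_j,\gamma_j\rangle .
$$
Insert this into $\|w^j\|^2=\|u^j\|^2-2\langle\Delta_j,u^j\rangle+\|\Delta_j\|^2$, and use $-2\langle\Delta_j,\gamma_j\rangle\le\|\Delta_j\|^2+\omega^2$. ∎

Theorem 2.3 may spend all of the available descent. Adding a constant $\kappa$ to the squared error recovers enough of it to control the noise.

**Lemma 4.3 (Shifted Moment Bound).** *Let $Y=\|x^+-x^*\|^2$, $\kappa\ge13q^2\omega^2$, and $K=\|h\|^2+\kappa$. Under each of the three protocols,*
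$$
\mathbb E(Y+\kappa)^q\le K^q\exp(52q^2\omega^2/\kappa).
$$

*Proof.* *Step 1: Protocol (I).* Fix $j$ and set
$$
U=\|u^j\|^2,\qquad V=\|w^j\|^2,\qquad A=\|D(w^j,u^j)\|,\qquad B=\|\xi_j\|\,\|u^j+h\| .
$$
For $\lambda=1$, Lemma 4.2 says that $\langle w^j,u^j\rangle\ge V$. Thus (2.3) gives $A^2\le U^2-V^2\le2U(U-V)$. By the AM–GM inequality,
$$
2AB\le2\kappa(U-V)+UB^2/\kappa .
$$
Lemma 2.1 also gives $\|D(u^j,h)\|_1\le B$. Since $D(w^j,h)=D(w^j,u^j)+D(u^j,h)$, we get $\|D(w^j,h)\|\le A+B$. Therefore (2.4) yields
$$
\mathbb E(Y+\kappa)^2\le\mathbb E_j\bigl[(V+\kappa)^2+(A+B)^2\bigr]\le\mathbb E_j\bigl[(U+\kappa)^2+B^2(U+\kappa)/\kappa\bigr].
$$

By (4.1), $U+\kappa\le2K$ and $\|u^j+h\|^2\le8K$, so $\mathbb E_jB^2\le8K\omega^2$. Moreover, $U-\|h\|^2$ has mean at most $\omega^2$ and absolute value at most $B$. Hence $\mathbb E_j(U+\kappa)^2\le K^2+10K\omega^2$. Altogether,
$$
\mathbb E(Y+\kappa)^2\le K^2(1+26\omega^2/\kappa).
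$$

*Step 2: Reduction to exponential moments.* For the other protocols, let $t=q/K$. Then $(Y+\kappa)^q\le K^qe^{t(Y-\|h\|^2)}$. The variable $\langle h,\xi_j\rangle$ is centered and lies in an interval of length $2\omega\|h\|$. Hoeffding's lemma gives
$$
\mathbb E_je^{-r\langle h,\xi_j\rangle}\le e^{r^2K\omega^2/2}\qquad\text{for all }r\in\mathbb R. \tag{4.2}
$$

*Step 3: Protocol (II).* Lemma 4.2 with $\lambda^{-1}=4q$ gives
$$
a_j\le-\langle h,\xi_j\rangle-2q\|\Delta_j\|^2+(2+2q)\omega^2,\qquad \|w^j\|^2\le2\|h\|^2+(8+4q)\omega^2\le2K .
$$
Thus $\|w^j+h\|^2\le8K$. Also, $\|w^j-h\|^2\le2\|\Delta_j\|^2+8\omega^2$. It follows that $tb_j^2/2\le2q\|\Delta_j\|^2+8q\omega^2$, and so
$$
a_j+tb_j^2/2\le-\langle h,\xi_j\rangle+11q\omega^2 .
$$
By (2.5) and (4.2),
$$
\log\mathbb Ee^{t(Y-\|h\|^2)}\le2\bigl(e^{13q^2\omega^2/\kappa}-1\bigr)\le52q^2\omega^2/\kappa ,
$$
where we used $e^u-1\le2u$ on $[0,1]$.

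*Step 4: Protocol (III).* Here $Y=\|w^j\|^2\le\|h\|^2-2\langle h,\xi_j\rangle+4\omega^2$ for the shared index $j$. By (4.2), $\log\mathbb Ee^{t(Y-\|h\|^2)}\le(2q^2+4q)\omega^2/\kappa$. ∎

### 4.3 Main Result

**Theorem 4.4 (Convergence with High Probability).** *Let Assumption 4.1 hold. Set $k_0=\max\{2L/\mu,\,q/2\}$ and $\alpha_k=2/(\mu(k+k_0))$. Under each of the three protocols, for all $k\ge0$,*
$$
\bigl(\mathbb E\|x^{(k)}-x^*\|^{2q}\bigr)^{1/q}\le E_k:=\frac{k_0^2\,\|x^{(0)}-x^*\|^2}{(k+k_0)^2}+\frac{624\,q\,\sigma^2}{\mu^2(k+k_0)} .
$$
*Consequently, for each $k$, the following bounds hold with probability at least $1-\delta$:*

- *$\|x^{(k)}-x^*\|^2\le\delta^{-1/2}E_k$ for BlockProx;*
- *$\|x^{(k)}-x^*\|^2\le eE_k$ for protocols (II) and (III) with $q=\max\{2,\log(1/\delta)\}$.*

*Proof.* *Step 1: Choose the shift.* Let $Y_k=\|x^{(k)}-x^*\|^2$ and $\kappa_k=52q\alpha_k\sigma^2/\mu$. The choice of $k_0$ ensures $\alpha_k\le1/L$ and $\alpha_k\mu\le4/q$. The latter is the condition on $\kappa_k$ in Lemma 4.3. That lemma and (4.1) give
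$$
\bigl(\mathbb E[(Y_{k+1}+\kappa_k)^q\mid x^{(k)}]\bigr)^{1/q}
\le e^{\alpha_k\mu}\bigl((1-\alpha_k\mu)^2Y_k+\kappa_k\bigr)
\le(1-\alpha_k\mu)(Y_k+\kappa_k)+3\alpha_k\mu\kappa_k .
$$
The last step uses $(1-u)e^u\le1$ and $e^u\le1+2u$ on $[0,1]$.

*Step 2: Solve the recursion.* Let $\Lambda_k=(\mathbb E(Y_k+\kappa_k)^q)^{1/q}$ and $\ell=k+k_0$. Minkowski's inequality and $\kappa_{k+1}\le\kappa_k$ give
$$
\Lambda_{k+1}\le\Bigl(1-\frac2\ell\Bigr)\Lambda_k+\frac{624\,q\sigma^2}{\mu^2\ell^2}.
$$
We have $\Lambda_0\le E_0$. Since $(\ell-2)/\ell^3\le(\ell+1)^{-2}$ and $(\ell-1)/\ell^2\le(\ell+1)^{-1}$, induction gives $\Lambda_k\le E_k$. Markov's inequality then gives $\Pr[Y_k>\delta^{-1/q}E_k]\le\delta$. ∎

Damping changes only the local arithmetic. On a graph, protocol (II) therefore keeps the two expected messages per iteration of RandomEdge, and it attains the same bound as shared sampling.

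## 5 Lower Bounds

Throughout this section, sampling is independent. Fix $n\ge2$ and $\lambda\in(0,1]$, put $\theta=\lambda/2$, and define
$$
p(n,\lambda)=2+n(2/\lambda-1).
$$
In particular, $p(2,\lambda)=4/\lambda$ and $p(n,1)=n+2$. Unless stated otherwise, constants depend only on $n$, $m$, and $\lambda$.

### 5.1 A Miscalibrated Cycle

Take scalar blocks indexed by $i\in\mathbb Z_n$, the loss $F(x)=\frac12\|x\|^2$, and a parameter $s\in[0,1/2]$. There are $m\ge3n$ components:

- for each $i$, the indicator of the constraint $\sqrt{1-s}\,x_i=\sqrt{1+s}\,x_{i+1}$;
- for each $i$, the two linear functions $x_i/m$ and $-x_i/m$;
- $m-3n$ zero functions.

Assumption 4.1 holds with $x^*=0$ and $L=\mu=\sigma=1$. The projection for the $i$th constraint acts on $(x_i,x_{i+1})$ by the matrix
$$
\frac12\begin{pmatrix}1+s&\sqrt{1-s^2}\\ \sqrt{1-s^2}&1-s\end{pmatrix}.
$$

Let $\epsilon_i=1$ if node $i$ draws constraint $i$, let $\epsilon_i=-1$ if it draws constraint $i-1$, and let $\epsilon_i=0$ otherwise. One iteration of (1.2) is $x^+=(1-\alpha)Mx+\alpha\zeta$, where
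$$
[Mx]_i=x_i+\theta\Bigl((s\epsilon_i-|\epsilon_i|)x_i+|\epsilon_i|\sqrt{1-s^2}\,x_{i+\epsilon_i}\Bigr).
$$
The matrix $M$ is nonnegative and has a positive diagonal. The noise entry $\zeta_i\in\{0,\pm1\}$ is nonzero when node $i$ draws one of its own linear functions, which has probability $2/m$. Given all the matrices and the positions of all nonzero noise entries, the signs of those entries are independent and fair.

Fix a horizon $k$ and deterministic stepsizes. Number the i.i.d. pairs $(M_l,\zeta_l)$ backward in time, so that $l=0$ is the last iteration. Define
$$
y_0=\mathbf 1,\qquad y_{l+1}=M_l^\top y_l,\qquad \Pi_l=\prod_{r<l}(1-\alpha_{k-1-r}),\qquad v_l=\alpha_{k-1-l}\Pi_l=\Pi_l-\Pi_{l+1}.
$$
Unrolling the recursion gives
$$
\mathbf 1^\top x^{(k)}=\Pi_k\,y_k^\top x^{(0)}+\sum_{l<k}v_l\,y_l^\top\zeta_l . \tag{5.1}
$$

The total weight $W_l=\mathbf 1^\top y_l$ measures how much old noise is amplified. In terms of the probability vector $\pi_l=y_l/W_l$,
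$$
\frac{W_{l+1}}{W_l}=1+\theta\sum_i\pi_{l,i}\Bigl(s\epsilon_i-|\epsilon_i|\bigl(1-\sqrt{1-s^2}\bigr)\Bigr). \tag{5.2}
$$

### 5.2 Supporting Lemmas

The first lemma uses the standard representation of second moments by a pair of random walkers (Liggett, 1985, Chapter IX; Fagnani and Zampieri, 2008).

**Lemma 5.1 (Lognormal Amplification).** *There are constants $c_0>0$ and $p_*>1$, with*
$$
p_*\le1+\frac1\theta\Bigl(1+\frac{(1-\theta)(n-1)}{1-n\theta/m}\Bigr), \tag{5.3}
$$
*that have the following property. Fix $\tau>0$, set $\nu=c_0\tau$, and let $s=\sqrt{\tau/N}$. As $N\to\infty$, $\log(W_N/W_0)$ converges in distribution to $\mathcal N(-p_*\nu/2,\nu)$. This holds for any nonzero starting vectors $y_0\ge0$, which may depend on $N$.*

The right side of (5.3) tends to $p(n,\lambda)$ as $m\to\infty$.

*Proof.* *Step 1: A law of large numbers.* Let $\bar M$ be the matrix $M$ at $s=0$. It is stochastic, and $\pi_{l+1}=\bar M_l^\top\pi_l+O(s)$. The matrix $P=\mathbb E[\bar M\otimes\bar M]$ describes two walkers on $\mathbb Z_n$. It is irreducible, because either walker can move to a neighbor while the other stays. Let $\rho>0$ be the stationary probability that the walkers coincide.

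By irreducibility, the equation $(I-P)\psi=\mathbb 1_{\{i=i'\}}-\rho$ has a solution $\psi$. The function $\Psi(\pi)=\sum_{i,i'}\pi_i\pi_{i'}\psi(i,i')$ is bounded on probability vectors and satisfies
$$
\mathbb E[\Psi(\pi_{l+1})\mid\pi_l]-\Psi(\pi_l)=\rho-\|\pi_l\|^2+O(s).
$$
Sum over $l<N$. The left side becomes a bounded telescoping term plus a martingale with bounded increments. Hence, in $L^2$ and uniformly in $y_0$,
$$
\frac1N\sum_{l<N}\|\pi_l\|^2=\rho+O(s+N^{-1/2}). \tag{5.4}
$$

*Step 2: The normal limit.* The $\epsilon_i$ are independent and centered, with $\mathbb E\epsilon_i^2=2/m$. By (5.2), $X_l=\log(W_{l+1}/W_l)$ satisfies $|X_l|=O(s)$ and
$$
\mathbb E[X_l\mid\pi_l]=-\frac{\theta s^2}m\bigl(1+\theta\|\pi_l\|^2\bigr)+O(s^3),\qquad
\operatorname{Var}[X_l\mid\pi_l]=\frac{2\theta^2s^2}m\|\pi_l\|^2+O(s^3).
$$
Set $c_0=2\theta^2\rho/m$ and $p_*=1+1/(\theta\rho)$. By (5.4), the sum of the conditional means tends to $-p_*\nu/2$ in probability, and the sum of the conditional variances tends to $\nu$.

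If the increments of a martingale difference array tend to zero uniformly, and its conditional variances sum in probability to a constant $\nu$, then its sums converge to $\mathcal N(0,\nu)$ (Hall and Heyde, 1980, Corollary 3.1). This gives the stated limit.

*Step 3: The collision probability.* Let $\eta=\theta/m$, let $r\in\{0,\dots,n-1\}$ be the difference of the walkers modulo $n$, and put $f(r)=r(n-r)$.

At $r=0$, the walkers separate with probability $4\eta(1-\theta)$. The expected change in $f$ is therefore $4\eta(1-\theta)(n-1)$.

At $r\ne0$, the walkers move independently, each taking each of the steps $\pm1$ with probability $\eta$. The change in their difference is centered and has variance $4\eta$. Reduction modulo $n$ changes the value of the polynomial $r(n-r)$ only at the endpoints $-1$ and $n+1$. Each is reached with probability at most $\eta^2$, and the reduction there adds $2n$. The expected change in $f$ is therefore at most $-4\eta+4n\eta^2$.

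The expected change vanishes in stationarity, so $\rho(1-\theta)(n-1)\ge(1-\rho)(1-n\eta)$. Rearranging gives (5.3). ∎

**Lemma 5.2 (Amplification Reaches the Iterate).** *There is a constant $c_1>0$ with the following property. Let $J=\{N,\dots,N'\}\subseteq\{0,\dots,k-1\}$ satisfy $s^2(N'-N)\le1$, and let $V_J=(\sum_{l\in J}v_l^2)^{1/2}$. Then, for all $t>0$,*
$$
\Pr\bigl[\|x^{(k)}\|\ge c_1tV_J\bigr]\ge c_1\Pr[W_N\ge t].
$$

*Proof.* Let $Z=\sum_{l\in J}v_ly_l^\top\zeta_l$, and let $\mathbb E_N$ denote expectation given the pairs with $l<N$. The ratio in (5.2) has conditional mean at least $1-s^2/6$ and conditional fourth moment $1+O(s^2)$. Hence there are constants $C_1,C_2>0$ such that, for $l\in J$,
$$
\mathbb E_NW_l^2\ge C_1W_N^2,\qquad \mathbb E_NW_l^4\le C_2W_N^4 .
$$
We have $W_l^2/n\le\|y_l\|^2\le W_l^2$. Averaging first over the signs of the noise gives
$$
\mathbb E_NZ^2=\frac2m\sum_{l\in J}v_l^2\,\mathbb E_N\|y_l\|^2\ge\frac{2C_1}{mn}V_J^2W_N^2,
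$$
$$
\mathbb E_NZ^4\le3\,\mathbb E_N\Bigl(\sum_{l\in J}v_l^2W_l^2\Bigr)^2\le3C_2V_J^4W_N^4 .
$$
By the Paley–Zygmund inequality, there is a constant $C_3>0$ such that $|Z|\ge C_3V_JW_N$ with conditional probability at least $C_3$.

Write (5.1) as $R+Z$. Flipping all noise signs in $J$ preserves the joint law, fixes $R$, and negates $Z$. Since $\max\{|R+Z|,|R-Z|\}\ge|Z|$, we have $\Pr[|R+Z|\ge u]\ge\frac12\Pr[|Z|\ge u]$ for every $u$. Finally, $\|x^{(k)}\|\ge|\mathbf 1^\top x^{(k)}|/\sqrt n$. ∎

### 5.3 Main Results

**Theorem 5.3 (Moment Explosion).** *Let $p>p(n,\lambda)$. There are $m$, $s$, and $\bar\alpha>0$ for which the instance of Section 5.1 has the following property. From any starting point, and for any deterministic positive stepsizes that are eventually at most $\bar\alpha$, the moment $\mathbb E\|x^{(k)}-x^*\|^p$ grows exponentially in $k$. For a constant stepsize in $(0,\bar\alpha]$, every invariant law has an infinite $p$th moment.*

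*Proof.* *Step 1: Growth of the weights.* Choose $m$ so that $p_*<p$. If $X\sim\mathcal N(-p_*\nu/2,\nu)$, then $\mathbb Ee^{pX}=e^{\nu p(p-p_*)/2}$. Choose $\tau$ so that this equals $3$.

For some $N\ge4\tau$, with $s=\sqrt{\tau/N}$, we have $\mathbb EW_N^p\ge2W_0^p$ for every $y_0\ge0$. Otherwise, a sequence of violating starting vectors would contradict Lemma 5.1 and Fatou's lemma. Fix this $N$ and $s$. The Markov property and the bound $W_{l+1}\ge W_l/2$ give $\mathbb EW_l^p\ge C\,2^{l/N}$ for all $l$, with $C>0$ independent of $l$.

*Step 2: Transfer to the iterates.* For a fair sign $\chi$ and real $A,B$, convexity gives $\mathbb E|A+\chi B|^p\ge|B|^p$. Apply this in (5.1) to the noise entry that multiplies the largest coordinate of $y_l$. For every $l<k$, we obtain
$$
\mathbb E|\mathbf 1^\top x^{(k)}|^p\ge\frac2m\,|v_l|^p\,n^{-p}\,\mathbb EW_l^p .
$$
Choose $\bar\alpha\in(0,1)$ with $(1-\bar\alpha)^p\,2^{1/N}>1$. Suppose that the stepsizes are at most $\bar\alpha$ from iteration $k_1$ on. For $l=k-1-k_1$, we have $v_l\ge\alpha_{k_1}(1-\bar\alpha)^l$, so the lower bound grows exponentially.

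The bound also holds when $x^{(0)}$ is drawn independently from an invariant law. Its left side is then constant in $k$, so it must be infinite. ∎

Take $n=2$, $\lambda=1$, and any $p>4$, and use the stepsizes of Theorem 4.4. On the same instance, $\mathbb E\|x^{(k)}-x^*\|^4=O(k^{-2})$, while the $p$th moment grows exponentially. The exponents in Theorem 2.3 and Corollary 2.4 are thus optimal.

The next result shows that the effect is also present at fixed confidence levels, even if the schedule is tuned to the horizon and the confidence level.

**Theorem 5.4 (Optimal Confidence Exponent).** *Let $p>p(n,\lambda)$. There are $m$ and $\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0]$ and all $k\ge k(\delta)$. For any deterministic positive stepsizes $\alpha_0,\dots,\alpha_{k-1}$, there is an instance with $n$ scalar blocks, $m$ components, $L=\mu=\sigma=1$, and $\|x^{(0)}-x^*\|\le1$, for which*
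$$
\Pr\Bigl[\|x^{(k)}-x^*\|^2\ge\frac{\delta^{-2/p}}{k}\Bigr]\ge\delta .
$$

*Proof.* *Step 1: Calibrate the amplification.* Choose $m$ with $p_*<p$, and fix $p'\in(p_*,p)$. Put
$$
t=\delta^{-1/p'},\qquad \nu=2\log(t)/p_*,\qquad \tau=\nu/c_0 .
$$
For small $\delta$, we have $\tau\ge1$ and $\delta\le c_1$. By Lemma 5.1 with $s=\sqrt{\tau/N}$,
$$
\lim_{N\to\infty}\Pr[W_N\ge tW_0]=\Pr\bigl[\mathcal N(0,1)\ge\sqrt{2p_*\log t}\,\bigr].
$$
The limit is $t^{-p_*+o(1)}$ as $t\to\infty$, so it exceeds $2\delta/c_1$ for small $\delta$. Since $W_0=n\ge1$, there is an integer $N_0\ge4\tau$, independent of $k$ and of the stepsizes, such that
$$
\Pr[W_N\ge t]\ge\delta/c_1\qquad\text{whenever }N\ge N_0\text{ and }s=\sqrt{\tau/N}. \tag{5.5}
$$

*Step 2: Dispose of two extreme schedules.* We have $\sum_{l<k}v_l=1-\Pi_k$. If $\sum_{l<k}|v_l|<1/2$, take all $G_j=0$ and $\|x^{(0)}\|=1$. Then $\|x^{(k)}\|=|\Pi_k|>1/2$.

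If $|v_l|\ge1/(4N_0)$ for some $l<N_0$, take the cycle instance with $s=0$ and $x^{(0)}=0$. Then $W_l=n$, and Lemma 5.2 with $J=\{l\}$ gives $\|x^{(k)}\|\ge c_1/(4N_0)$ with probability at least $c_1$.

In both cases the claim holds for large $k$. We may therefore assume that $\sum_{N_0\le l<k}|v_l|\ge1/4$.

*Step 3: Find a noisy window.* Let $N_{r+1}=N_r+\lceil N_r/\tau\rceil$, and let $J_r$ be the set of integers in $[N_r,N_{r+1})\cap[0,k)$. Then $|J_r|\le2N_r/\tau$ and $N_{r+1}\ge(1+1/\tau)N_r$. Summing a geometric series gives
$$
\sum_{r:\,N_r<k}\sqrt{N_r}\le\frac{\sqrt k}{1-(1+1/\tau)^{-1/2}}\le4\tau\sqrt k .
$$
By Cauchy–Schwarz within each window,
$$
\tfrac14\le\sum_r\sqrt{|J_r|}\,V_{J_r}\le4\sqrt{2\tau k}\,\max_rV_{J_r}.
$$
Hence some window satisfies $V_{J_r}^2\ge1/(512\,\tau k)$.

*Step 4: Tune the instance to that window.* Take $x^{(0)}=0$ and $s=\sqrt{\tau/N_r}$. Then $s\le1/2$ and $s^2(|J_r|-1)\le1$. By Lemma 5.2 and (5.5), with probability at least $\delta$,
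$$
\|x^{(k)}\|^2\ge\frac{c_1^2\,\delta^{-2/p'}}{512\,\tau k}.
$$
Because $\tau=O(\log(1/\delta))$ and $p'<p$, this is at least $\delta^{-2/p}/k$ for small $\delta$. ∎

With $n=2$ and $\lambda=1$, the exponent $2/p$ can be arbitrarily close to the exponent $1/2$ of Theorem 4.4. With $\lambda<1$, the theorem shows that no fixed damping factor gives logarithmic dependence on $1/\delta$.

**Remark 5.5 (Lipschitz Regularizers).** Theorem 5.4 also holds with real-valued Lipschitz regularizers. Replace each indicator by $c$ times the distance to its constraint set. The new proximal map equals the projection at points within distance $\beta_kc$ of that set. There are finitely many trajectories up to a given horizon, so a large $c$ leaves all of them unchanged, and $\sigma$ remains $1$. This $c$ depends on $\delta$, the horizon, and the schedule. The theorem therefore does not exclude lighter-tailed bounds that grow with $c$.

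### 5.4 Graph-Guided Regularizers

For $n\ge3$, assign each linear or zero component to an edge that joins the cycle to a new leaf. Give each leaf the loss $x_i^2/2$ and the starting value zero, where it remains. The iteration becomes RandomEdge on a simple graph, with edge penalties that need not be symmetric in their two arguments. Taking $n=3$ shows that its worst-case moment threshold lies between $4$ and $5$.

Nor is the instability confined to finely tuned coefficients. For scalar linear couplings, it occurs generically on every graph that has a cycle.

**Proposition 5.6 (Cycle Criterion).** *Let $d=1$, and let each edge of a simple graph carry a constraint $x_i=a_{ii'}x_{i'}$, with $a_{i'i}=1/a_{ii'}$. Let $M_1,M_2,\dots$ be the random matrices of the proximal steps of RandomEdge.*

- *If the product of the coefficients around every cycle has modulus one, then $\|M_k\cdots M_1\|$ is bounded by a deterministic constant.*
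- *Otherwise, $\sup_k\mathbb E\|M_k\cdots M_1\|^p=\infty$ for all sufficiently large $p$.*

*Proof.* When node $i$ draws the edge to $i'$, it replaces $x_i$ by a fixed strict convex combination of $x_i$ and $a_{ii'}x_{i'}$. In the first case, there are weights $r_i>0$ with $r_i=|a_{ii'}|r_{i'}$ on every edge. The norm $\max_i|x_i|/r_i$ then never increases.

In the second case, orient a cycle so that its product $\Gamma$ satisfies $|\Gamma|>1$. Going once around this cycle, let each node update from its predecessor many times while all other nodes are idle. This has positive probability, because no node of a simple graph with a cycle meets every edge.

As the number of repetitions grows, the resulting matrix converges to one that multiplies the coordinate of the last updated node by $\Gamma$. Some finite sequence of draws thus has probability $\eta>0$ and spectral radius $R>1$. Repeating it $\ell$ times contributes at least $(\eta R^p)^\ell$ to the $p$th moment, and $\eta R^p>1$ for large $p$. ∎

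The network lasso falls on the stable side. Its one-sided update moves $x_i$ along the segment toward a neighbor, so the proximal step never increases $\max_i\|x_i\|$.

## 6 Conclusion and Future Work

Independent sampling of proximal maps protects four moments on every network, and in general no more. For BlockProx, this fixes the exponent of $1/\delta$ in the squared error at $1/2$. Damping by a factor of order $1/\log(1/\delta)$ removes the polynomial dependence and leaves the communication protocol unchanged.

Two exponents remain undetermined. For simultaneous damped updates with $\lambda<1$, we place the threshold between $4/\lambda-2$ and $4/\lambda$, and Theorem 3.1 suggests the upper value. For RandomEdge on simple graphs, we place it between $4$ and $5$. Our lower bounds concern the last iterate under deterministic stepsizes, so the effects of averaging and of adaptive stepsizes are also open.
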